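# THE DUAL VARIABLE AND FINITE TERMINATION OF A SELF-ADAPTIVE ALGORITHM FOR SPLIT COMMON FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, under a Slater condition, the dual variable makes the self-adaptive primal-dual algorithm for split common fixed-point problems (run without inertia) stop at an exact solution, provided that the dual parameter $\lambda$ lies below an explicit sharp threshold and the operators agree to first order with projections. The result holds in Hilbert space. It covers two arbitrary closed convex sets and, with an over-relaxed stepsize, an arbitrary bounded linear operator with a smooth target set. For two sets and unrelaxed projections, the number of steps is bounded in terms of $\lambda$ and a Slater ratio alone. In finite dimensions, we also prove termination for all strictly feasible split feasibility problems when $\lambda$ is small and the relaxation is close to $2$.

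**Keywords.** Split common fixed-point problem; Directed operator; Dual variable; Slater condition; Finite termination.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. For operators $U$ on $H_1$ and $T$ on $H_2$, with fixed point sets $F(U)$ and $F(T)$, the split common fixed-point problem (SCFP) of Censor and Segal [1] asks for a point $x$ with
$$x\in F(U),\quad Ax\in F(T).\tag{1.1}$$
For metric projections $U=P_C$ and $T=P_Q$, this is the split feasibility problem (SFP) [2]. If also $A=I$, one seeks a point of $C\cap Q$.

The basic method is the CQ algorithm [3, 1],
$$x_{k+1}=U\big(x_k-\gamma_kA^*(I-T)Ax_k\big).\tag{1.2}$$
López et al. [4] gave a stepsize that does not involve $\|A\|$. Starting from the primal-dual method of [5], Zhao and Zong [6] and Zhao and Hou [7] attached a dual variable to (1.2):
$$\begin{cases}u_k=x_k-\gamma_kA^*(I-T)Ax_k,\\ \omega_{k+1}=(I-U)\big(u_k+(1-\lambda)\omega_k\big),\\ x_{k+1}=u_k-\lambda\omega_{k+1}.\end{cases}\tag{1.3}$$
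Here $\lambda\in(0,1]$, and $\lambda=1$ gives (1.2). Zhao and Li [8] allowed $\lambda$ to vary, added inertia, and proved weak convergence for quasi-nonexpansive operators.

The conclusion of their theorem is the same for every $\lambda$. In their experiment the dual variable only slows the method down: without inertia, it takes 45 iterations at $\lambda=1$ and 390 at $\lambda=0.1$ [8, Table 1]. So we ask: *what can (1.3) do for $\lambda<1$ that it cannot do for $\lambda=1$?*

We show that it can terminate. The simplest case is $A=I$, $\gamma_k=1$, $\omega_1=0$, with projections onto arbitrary closed convex sets $C,Q$ in a Hilbert space. Suppose that $C$ contains a ball of radius $r$ centered at $z\in Q$, and let $s\in(0,1]$ satisfy $s\|x_1-z\|\le r$. If
$$0<\lambda<\frac{4s^2}{(1+s^2)^2},\tag{1.4}$$
then (1.3) stops at a point of $C\cap Q$, after a number of steps bounded in terms of $s$ and $\lambda$ only. The constant in (1.4) cannot be increased. For $\lambda=1$ the method is that of alternating projections, which need not terminate even for a line and a half-plane.

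The closest earlier results on finite termination are of three kinds.

- Motzkin and Schoenberg [9] and Goffin [10] treated linear inequalities by reflections, or by relaxations close to $2$.
- Spingarn [11] proved termination of his primal-dual method for half-spaces. Bauschke, Dao, Noll and Phan [12] extended this to the Douglas–Rachford algorithm in Euclidean space under Slater's condition, for an affine subspace and a locally polyhedral set, and for certain hyperplane–epigraph pairs. Further special pairs appear in [13, 14].
- General convex sets can be handled by adding a prescribed length to every nonzero step, or by perturbing the constraints [15, 16, 17]. In [15, 16] this is done in Hilbert space.

Like the first two kinds of method, (1.3) for two sets uses only fixed linear combinations of iterates and exact projections. We know of no earlier termination theorem for such a method that covers two arbitrary closed convex sets under Slater's condition, even in finite dimensions.

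Section 2 introduces the operators that we use and an averaging lemma. Section 3 contains the termination theorems. Section 4 gives examples showing that the thresholds are sharp.

## 2. Preliminaries

We write $B(z,r)$ for a closed ball, $\rightharpoonup$ for weak convergence, and
$$N_K(x)=\{n:\langle n,y-x\rangle\le0\text{ for all }y\in K\}$$
for the normal cone of a closed convex set $K$ at $x\in K$.

**Definition 2.1.** An operator $S$ with $F(S)\ne\emptyset$ is called

(i) *directed* if $\langle x-Sx,y-Sx\rangle\le0$ for all $x$ and all $y\in F(S)$;

(ii) *closed* if $x_k\to x$ and $x_k-Sx_k\to0$ imply $x\in F(S)$;

(iii) *tight* if it is directed and, for every $\bar x\in F(S)$ and $n\in N_{F(S)}(\bar x)$,
$$\langle n,Sx-\bar x\rangle\le o(\|x-Sx\|)\quad\text{as }x\to\bar x.$$

The fixed point set of a directed operator is closed and convex. Property (ii) is weaker than demiclosedness of $I-S$ at the origin.

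Let $T$ be directed, $Q=F(T)$, $A\ne0$ and $D=A^{-1}(Q)\ne\emptyset$. The self-adaptive step of [4, 7, 8] is a relaxation of the operator
$$Lx=x-\frac{\|h\|^2}{\|A^*h\|^2}A^*h,\qquad h=(I-T)Ax,\tag{2.1}$$
where $Lx=x$ if $h=0$. For $y\in D$ we have $\langle A^*h,x-y\rangle\ge\|h\|^2$. Hence $L$ is well defined and directed, with $F(L)=D$. Since $\|x-Lx\|\ge\|h\|/\|A\|$, it is closed whenever $T$ is.

Let $f$ be convex and continuously Fréchet differentiable, with $\inf f<0$. Its subgradient projection is $P_fx=x-f(x)\nabla f(x)/\|\nabla f(x)\|^2$ if $f(x)>0$, and $P_fx=x$ otherwise. This operator is directed and closed.

**Lemma 2.1.** (i) *Metric projections and the operators $P_f$ are tight.*

(ii) *If $T=P_Q$ and $AA^*$ is a positive multiple of $I$, then $L=P_D$.*

(iii) *Let $Q=\{f\le0\}$, with $f$ as above and $f(Az)<0$ for some $z$. If $T=P_Q$ or $T=P_f$, then $L$ is tight.*

*Proof.* (i) For a projection, $\langle n,Sx-\bar x\rangle\le0$. For $P_f$, only the case $f(\bar x)=0$ matters, and then the normal cone is generated by $n=\nabla f(\bar x)\neq0$. If $f(x)>0$, convexity gives
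$$\langle n,P_fx-\bar x\rangle\le f(x)\Big(1-\frac{\langle n,\nabla f(x)\rangle}{\|\nabla f(x)\|^2}\Big)=o(\|x-P_fx\|).$$

(ii) Here $ALx=P_QAx$. A directed operator that maps into its fixed point set is the projection onto that set.

(iii) We may assume $f(A\bar x)=0$. Put $n=\nabla f(A\bar x)/\|\nabla f(A\bar x)\|$. Then $N_D(\bar x)$ is generated by $A^*n\ne0$. For $x\notin D$, the vector $h$ is a positive multiple of $\nabla f(P_QAx)$ or of $\nabla f(Ax)$, so $h/\|h\|\to n$ as $x\to\bar x$. In the identity
$$\langle A^*n,Lx-\bar x\rangle=\langle n,TAx-A\bar x\rangle+\langle n,h\rangle-\frac{\|h\|^2}{\|A^*h\|^2}\langle A^*n,A^*h\rangle,$$
the last two terms cancel up to $o(\|h\|)$. The first is at most $o(\|h\|)$ by (i). Finally, $\|h\|\le\|A\|\|x-Lx\|$. □

The next lemma is a version of Krein's theorem on positive eigenfunctionals [18]. We include the standard proof.

**Lemma 2.2.** *Let $\ell=\{\ell_k\}$ be positive and nonincreasing, with $\inf_k\ell_{k+1}/\ell_k>0$. On the space of real sequences $a_k=O(\ell_k)$ there is a linear functional $M$ such that, for some $q\in(0,1]$ and all such sequences,*
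$$M(a_k)\le\limsup_{k\to\infty}\frac{a_k}{\ell_k},\qquad M(a_{k+1})=q\,M(a_k).$$

*Proof.* Use the norm $\sup_k|a_k|/\ell_k$, for which the shift $(\sigma a)_k=a_{k+1}$ is bounded. The functionals with the first property form a convex weak\* compact set $\mathcal K$, nonempty by the Hahn–Banach theorem. On $\mathcal K$, the number $M(\sigma\ell)$ lies between $\inf_k\ell_{k+1}/\ell_k$ and $1$.

If $t>\limsup a_k/\ell_k$, then $\sigma(a-t\ell)$ is eventually negative, so $M(\sigma a)\le tM(\sigma\ell)$. Thus $M\mapsto (M\circ\sigma)/M(\sigma\ell)$ is a weak\* continuous self-map of $\mathcal K$. It has a fixed point by the Schauder–Tychonoff theorem. □

For a sequence in a Hilbert space with $\|a_k\|=O(\ell_k)$, define the vector $M(a_k)$ by $\langle M(a_k),y\rangle=M(\langle a_k,y\rangle)$. This extension is linear, obeys the same shift rule, and vanishes on sequences that are $o(\ell_k)$.

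## 3. Finite Termination of the Self-adaptive Algorithm

We assume throughout:

(A1) $U$ and $T$ are directed and closed, and $A\neq 0$. We put $C=F(U)$, $Q=F(T)$, $D=A^{-1}(Q)$ and $\Gamma=C\cap D$.

(A2) The relaxation parameter $\rho$, a point $z$ and a radius $r>0$ satisfy one of the following:

- **(a)** $\rho=1$, $L=P_D$, $z\in D$ and $B(z,r)\subseteq C$;
- **(b)** $1<\rho\le2$, $B(z,r)\subseteq\Gamma$ and $Az\in\operatorname{int}Q$.

In case (a), the sets $Q$ and $\Gamma$ may have empty interior.

**Algorithm 3.1.**

*Initialization:* Choose $x_1,\omega_1\in H_1$ and a nonincreasing sequence $\{\lambda_k\}\subset(0,1]$. Put $\mu_k=1-\lambda_k$.

*Iterative step:* With $L$ as in (2.1), compute
$$\begin{cases}u_k=x_k-\rho(x_k-Lx_k),\\ \omega_{k+1}=(I-U)(u_k+\mu_{k+1}\omega_k),\\ x_{k+1}=u_k-\lambda_{k+1}\omega_{k+1}.\end{cases}$$

The algorithm *terminates by step $K$* if $x_K\in\Gamma$ and $\omega_K=0$. It is then stationary. We put $\lambda=\lim\lambda_k$ and $\mu=1-\lambda$. We also fix a *Slater ratio*, that is, a number $s\in(0,1]$ with
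$$s\sqrt{\|x_1-z\|^2+\lambda_1\|\omega_1\|^2}\le r.$$

**Remark 3.1.** This is the algorithm of [8] for directed operators, with $\rho_k\equiv\rho$ and no inertia; see [8, Remark 3.3(v)]. We also admit $\rho=2$ and $\lambda=0$. Since the starting point is arbitrary, our results apply to an inertial run once its inertia is switched off, with $s$ computed at that time.

Write
$$g_k=x_k-u_k,\quad p_k=\lambda_k\omega_k,\quad b_k=Lx_k,\quad c_{k+1}=U(u_k+\mu_{k+1}\omega_k).$$
Then
$$u_k-u_{k+1}=p_{k+1}+g_{k+1},\qquad b_k=u_k+\Big(1-\frac1\rho\Big)g_k,\qquad c_{k+1}=u_k+\mu_{k+1}\omega_k-\omega_{k+1}.\tag{3.1}$$
Since $U$ and $L$ are directed, for $k\ge2$ we have
$$\langle\omega_k,y-c_k\rangle\le0\quad(y\in C),\qquad\langle g_k,y-b_k\rangle\le0\quad(y\in D).\tag{3.2}$$
The second inequality also holds for $k=1$. In case (a), $u_{k-1}\in D$, so
$$\|g_k\|=\operatorname{dist}(x_k,D)\le\|p_k\|\qquad(k\ge2).\tag{3.3}$$

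The first lemma is a variant of [8, Lemma 3.2] that keeps the inner products from (3.2).

**Lemma 3.1.** *Put $V_k(y)=\|x_k-y\|^2+\lambda_k\|\omega_k\|^2$ and $\widetilde V_k(y)=\|u_k-y\|^2+\lambda_k\|\omega_k\|^2$. For $y\in\Gamma$,*
$$V_k(y)-\widetilde V_k(y)=\frac{2-\rho}{\rho}\|g_k\|^2+2\langle g_k,b_k-y\rangle\ge0,\tag{3.4}$$
$$\widetilde V_k(y)-V_{k+1}(y)\ge2\langle p_{k+1},c_{k+1}-y\rangle\ge0.\tag{3.5}$$

*Proof.* For (3.4), expand $\|x_k-g_k-y\|^2$ and use $x_k=b_k+g_k/\rho$. Next, $x_{k+1}=c_{k+1}+\mu_{k+1}(\omega_{k+1}-\omega_k)$ and $2\langle\omega_{k+1},\omega_{k+1}-\omega_k\rangle\ge\|\omega_{k+1}\|^2-\|\omega_k\|^2$. Therefore
$$\begin{aligned}\|u_k-y\|^2-\|x_{k+1}-y\|^2&=\|p_{k+1}\|^2+2\langle p_{k+1},x_{k+1}-y\rangle\\&\ge2\langle p_{k+1},c_{k+1}-y\rangle+\lambda_{k+1}\|\omega_{k+1}\|^2-\lambda_{k+1}\mu_{k+1}\|\omega_k\|^2.\end{aligned}$$
Since $\lambda_{k+1}\mu_{k+1}\le\lambda_k$, this gives (3.5). □

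**Lemma 3.2.** *The numbers $\ell_k=\sum_{j>k}(\|p_j\|+\|g_j\|)$ are finite, and $x_k,u_k,b_k$ converge in norm to a point $x^*\in D$ with $\|x^*-z\|\le r/s$. Moreover:*

(i) *If some $\ell_k$ is zero, the algorithm terminates.*

(ii) *If $\lambda>0$, then $\omega_k\to0$ and $c_k\to x^*\in\Gamma$.*

(iii) *If $c_k\to x^*$, then, with $\kappa=2$ in case (a) and $\kappa=1$ in case (b),*
$$\langle u_k-x^*,x^*-z\rangle\ge\big(r/\kappa-o(1)\big)\ell_k.$$

*Proof.* Letting $y$ range over $B(z,r)$ in (3.2) gives
$$\langle p_k,c_k-z\rangle\ge r\|p_k\|,\qquad\text{and in case (b) also}\quad\langle g_k,b_k-z\rangle\ge r\|g_k\|.\tag{3.6}$$
Summability follows from Lemma 3.1 with $y=z$, together with (3.3) in case (a). Convergence follows from (3.1). The limit lies in $D$ because $L$ is closed, and $\|x^*-z\|^2\le V_1(z)$.

If $\ell_k=0$, then $g_{k+1}=\omega_{k+1}=\omega_{k+2}=0$, so $x_{k+1}\in\Gamma$. This proves (i). Part (ii) follows from $p_k\to0$ and the closedness of $U$.

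For (iii), write $u_k-x^*=\sum_{j>k}(p_j+g_j)$ and use (3.6). In case (a), use also $\langle g_j,b_j-z\rangle\ge0$ and $\sum_{j>k}\|p_j\|\ge\ell_k/2$. □

For $x\in\Gamma$, let $\nu(x)$ be the largest $\nu\in[0,1]$ such that $\|p+g\|\ge\nu\|p\|$ for all $p\in N_C(x)$ and $g\in N_D(x)$. Minimizing over positive multiples of $g$ shows that, for such $p$ and $g$,
$$-\langle p,g\rangle\le\sqrt{1-\nu(x)^2}\,\|p\|\|g\|.\tag{3.7}$$

For $\lambda\in(0,1)$, define
$$\varphi(q)=\frac{q^2-2\mu q+\mu}{\lambda q},\qquad\psi(q)=1+\frac{(\rho-1)(1-q)}{\rho q},\qquad\nu_*(\lambda,\rho)=\Big(1-\min_{0<q\le1}\varphi(q)\psi(q)\Big)^{1/2}.$$
We have $\psi\ge1$, $\varphi(1)\psi(1)=1$ and $\min\varphi=\varphi(\sqrt\mu)=2\sqrt\mu/(1+\sqrt\mu)>0$. Hence
$$\nu_*(\lambda,\rho)^2\le\nu_*(\lambda,1)^2=\frac{1-\sqrt\mu}{1+\sqrt\mu}.\tag{3.8}$$

**Theorem 3.1.** *Let $U$ and $L$ be tight, and let $0<\lambda<1$. If the limit $x^*$ satisfies $\nu(x^*)>\nu_*(\lambda,\rho)$, then Algorithm 3.1 terminates.*

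*Proof.* Suppose not, so that all $\ell_k>0$. Translate the problem so that $x^*=0$. Then
$$u_k=W_k+G_k,\qquad W_k=\sum_{j>k}p_j,\quad G_k=\sum_{j>k}g_j,$$
and $\|u_k\|\le\ell_k$. Since $c_k,b_k\to0$, (3.2) gives
$$\langle p_k,y\rangle\le o(\|p_k\|)\quad(y\in C),\qquad\langle g_k,y\rangle\le o(\|g_k\|)\quad(y\in D).\tag{3.9}$$
Tightness gives
$$\langle n,c_{k+1}\rangle\le o(\|\omega_{k+1}\|)\quad(n\in N_C(0)),\qquad\langle n,b_k\rangle\le o(\|g_k\|)\quad(n\in N_D(0)).\tag{3.10}$$

*Step 1: $\|p_k\|+\|g_k\|=O(\ell_k)$.* Suppose that $\ell_k=o(\|p_k\|)$ along a subsequence. We may assume that $p_k/\|p_k\|\rightharpoonup n$ along it. By (3.9), $n\in N_C(0)$. By (3.6), $\langle n,z\rangle\le-r$, so $n\ne0$. Both $u_k$ and $\omega_{k+1}$ are $O(\ell_k)$, hence $o(\|\omega_k\|)$ along the subsequence. Thus (3.1) yields
$$\langle n,c_{k+1}\rangle/\|\omega_k\|\to\mu\|n\|^2>0,$$
contrary to (3.10). So $\|p_k\|=O(\ell_k)$.

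In case (a), the bound on $g_k$ follows from (3.3). In case (b), suppose that $\ell_k=o(\|g_k\|)$ and $g_k/\|g_k\|\rightharpoonup n$ along a subsequence. As before, $0\neq n\in N_D(0)$. Then $\langle n,b_k\rangle/\|g_k\|\to(1-1/\rho)\|n\|^2>0$, again contrary to (3.10).

*Step 2: averaging.* Step 1 gives $\ell_{k-1}=O(\ell_k)$, so Lemma 2.2 provides $M$ and $q$. Put $W=M(W_k)$ and $G=M(G_k)$. By (3.9),
$$W\in N_C(0),\qquad G\in N_D(0).$$
By Lemma 3.2(iii), $\langle W+G,z\rangle\le-r/\kappa$. So $W$ and $G$ are not both zero.

Since $p_{k+1}=W_k-W_{k+1}$ and $g_{k+1}=G_k-G_{k+1}$, the shift rule gives
$$M(p_k)=\frac{1-q}{q}W,\qquad M(g_k)=\frac{1-q}{q}G.$$
Apply $M$ to (3.1). Replacing $\lambda_k$ by $\lambda$ causes errors that are $o(\ell_k)$, so
$$M(c_{k+1})=W+G+\frac{(\mu-q)(1-q)}{\lambda q}W=\varphi(q)W+G,\qquad M(b_k)=W+\psi(q)G.$$

*Step 3.* Take $n=W$ and $n=G$ in the two parts of (3.10). The right sides are $o(\ell_k)$, so applying $M$ gives
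$$\varphi(q)\|W\|^2\le-\langle W,G\rangle,\qquad\psi(q)\|G\|^2\le-\langle W,G\rangle.$$
At least one left side is positive, so both $W$ and $G$ are nonzero. Multiplying the inequalities and using (3.7), we obtain $\varphi(q)\psi(q)\le1-\nu(0)^2$. Thus $\nu(0)\le\nu_*(\lambda,\rho)$, a contradiction. □

**Corollary 3.1.** *If $U$ and $L$ are tight and $0<\lambda<4s^2/(1+s^2)^2$, then Algorithm 3.1 terminates. For such $\lambda$, and $U$ a metric projection or a smooth subgradient projection, this applies in particular when*

(i) *$T=P_Q$ with $Q$ arbitrary, and $AA^*$ is a positive multiple of $I$; or*

(ii) *$A$ is arbitrary, (A2)(b) holds, and $Q,T$ are as in Lemma 2.1(iii).*

*Proof.* For $p\in N_C(x^*)$ and $g\in N_D(x^*)$ we have $\langle p+g,x^*-z\rangle\ge r\|p\|$. Hence $\nu(x^*)\ge s$. The upper bound on $\lambda$ is equivalent to $(1-\sqrt\mu)/(1+\sqrt\mu)<s^2$. Now use (3.8), Theorem 3.1 and Lemma 2.1. □

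Because this holds in every Hilbert space, a compactness argument can make it uniform.

**Theorem 3.2.** *Let $s\in(0,1]$ and $0<\lambda<4s^2/(1+s^2)^2$. There is an integer $K(s,\lambda)$ such that every run of Algorithm 3.1 in case (a), with $U=P_C$, $\lambda_k\equiv\lambda$ and Slater ratio $s$, terminates by step $K(s,\lambda)$. This integer does not depend on the spaces or the sets.*

*Proof.* Rescale so that $r=s$ and $V_1(z)\le1$. Put $y_k=P_\Gamma u_k$ and $m_k=\widetilde V_k(y_k)^{1/2}$. By Lemma 3.1, $m_k$ is nonincreasing, $m_k\le1$, and
$$\|u_j-y_k\|^2+\lambda\|\omega_j\|^2\le m_k^2\qquad(j\ge k).\tag{3.11}$$
If $m_k=0$, the run terminates by step $k+1$.

*Step 1: there are few sudden drops.* Let $0<\delta\le1/4$, and call $k\ge2$ a *drop* if $m_{k+1}<\delta m_k$. In this step, implied constants depend only on $\lambda$.

At a drop, (3.1) and (3.3) give $\|u_k-u_{k+1}\|\le2m_{k+1}$. Hence $\|u_k-y_{k+1}\|\le3\delta m_k$, and the definition of $m_k$ gives $\|\omega_k\|\ge m_k/2$. By (3.1) and (3.11),
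$$c_{k+1}=y_{k+1}+\mu\omega_k+O(\delta m_k),\qquad c_j=y_{k+1}+O(\delta m_k)\quad(j\ge k+2).$$
Put $n_k=\omega_k/\|\omega_k\|$. For drops $k$ and $j\ge k+2$, the inequality $\langle n_j,c_{k+1}-c_j\rangle\le0$ yields $\langle n_j,n_k\rangle\le O(\delta)$.

Let $k_0$ be the first drop, if there is one, and put $e=y_{k_0+1}-z$. Then $\|e\|\le1$, and (3.6) gives $\langle n_j,e\rangle\ge s-O(\delta)$ for drops $j\ge k_0+2$.

Fix $\delta=\delta(s,\lambda)$ so small that these bounds give $\langle n_j,n_k\rangle\le s^2/8$ and $\langle n_j,e\rangle\ge s/2$. For any $J$ pairwise nonadjacent drops from $k_0+2$ on,
$$J^2s^2/4\le\Big\|\sum_j n_j\Big\|^2\le J+J^2s^2/8.$$
So $J\le8/s^2$, and a run has at most $2+16/s^2$ drops.

*Step 2: rescaling.* Suppose that the theorem fails. By Step 1, there are runs with arbitrarily long stretches on which $m_k>0$ and no drop occurs. At the first index $k$ of such a stretch, move $y_k$ to the origin, divide all lengths by $m_k$, and renumber from $0$.

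For each $i\in\mathbb N$, this gives a run $(u^i_k,\omega^i_k)$ for sets $C_i,D_i$ containing $0$, with
$$\widetilde V^i_0(0)=1,\qquad m^i_k\ge\delta^k\quad(0\le k\le i).\tag{3.12}$$
It also gives $z_i\in D_i$ and $r_i\ge s$ with $B(z_i,r_i)\subseteq C_i$ and $s\,\widetilde V_0^i(z_i)^{1/2}\le r_i$.

Choose $s'\in(0,s)$ with $\lambda<4s'^2/(1+s'^2)^2$, and $r_0\ge s$ with $1/s+1/r_0\le1/s'$. Whenever $r_i>r_0$, multiply $z_i$ and $r_i$ by $r_0/r_i$. The inclusions persist by convexity. Since $(\widetilde V^i_0)^{1/2}$ is convex, we now have
$$s\le r_i\le r_0,\qquad s'\,\widetilde V^i_0(z_i)^{1/2}\le r_i.$$

*Step 3: passage to the limit.* Take the ultraproduct of the underlying spaces along a free ultrafilter. It is a Hilbert space. Let $C$ and $D$ consist of the classes of bounded sequences from $C_i$ and $D_i$. The map $[a_i]\mapsto[P_{C_i}a_i]$ is nonexpansive and has fixed point set $C$, so $C$ is closed and convex. By the variational inequality for projections, this map is $P_C$. The same holds for $D$.

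Therefore $([u^i_k],[\omega^i_k])$ is a run for $C$ and $D$, with $A=I$. It satisfies (A2)(a) with center $[z_i]$, radius $\lim r_i$ and Slater ratio $s'$. By Corollary 3.1 it terminates. Thus, for some fixed $k$, both $\|\omega^i_k\|$ and $\varepsilon_i=\operatorname{dist}(u^i_k,C_i)$ tend to $0$ along the ultrafilter.

As in [19], the point $(r_iu^i_k+\varepsilon_iz_i)/(r_i+\varepsilon_i)$ lies in $C_i\cap D_i$. Indeed, it lies in $D_i$, and it is a convex combination of $P_{C_i}u^i_k$ and a point of $B(z_i,r_i)$. Its distance from $u^i_k$ is at most $\varepsilon_i/s'$. Hence $m^i_k\to0$ along the ultrafilter, contrary to (3.12). □

**Corollary 3.2.** *There is a single sequence $\{\lambda_k\}$ for which Algorithm 3.1 with $U=P_C$ terminates on every problem satisfying (A2)(a), in all Hilbert spaces and from all starting points.*

*Proof.* For $j=1,2,\dots$, let $\lambda_k=4^{-j}$ on a block of $K(2^{-j},4^{-j})$ consecutive indices. Since $V_k(z)$ is nonincreasing, Theorem 3.2 applies to the first block with $2^{-j}\le s$. □

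In finite dimensions we can give explicit sequences, and allow arbitrary $A$ and $Q$ together. The requirement below that $\rho$ be close to $2$ is in the spirit of Goffin [10].

**Theorem 3.3.** *Let $H_1,H_2$ be finite-dimensional, $U=P_C$ and $T=P_Q$. Suppose that*
$$\eta_k:=\lambda_{k+1}^{-1/2}-\lambda_k^{-1/2}\to0,$$
*which is automatic if $\lambda>0$. Then Algorithm 3.1 terminates in case (a) if $7\sqrt\lambda<s$, and in case (b) if $2-\rho+4\sqrt\lambda<s$.*

*In particular, for $\lambda_k=k^{-\alpha}$ with $0<\alpha<2$, it always terminates in case (a), and in case (b) with $\rho=2$.*

*Proof.* Translate so that $x^*=0$.

*Step 1: $0\in C$ and $c_k\to0$.* We have $\lambda_k^{-1/2}=o(k)$, and $\lambda_k\|\omega_k\|^2$ is bounded. So $\omega_k=o(k)$. By (3.1) and $p_k\to0$,
$$c_{k+1}=\omega_k-\omega_{k+1}+o(1).$$
The Cesàro means of $c_k\in C$ therefore tend to $0$, and $0\in C$.

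For $k\ge2$ we have $(I-P_C)(c_k+\mu_{k+1}\omega_k)=\mu_{k+1}\omega_k$. Since $I-P_C$ is nonexpansive,
$$\|u_k-c_{k+1}\|=\|\omega_{k+1}-\mu_{k+1}\omega_k\|\le\|u_k-c_k\|\le\|u_{k-1}-c_k\|+\|u_k-u_{k-1}\|.$$
The last term is summable, so $\|c_k\|$ tends to a finite limit $d$. By (3.2), $\langle\omega_k,c_k\rangle\ge0$ and
$$\langle\omega_k,c_k\rangle-\langle\omega_{k+1},c_{k+1}\rangle\ge\langle\omega_k-\omega_{k+1},c_{k+1}\rangle\to d^2.$$
Hence $d=0$.

*Step 2: two estimates.* Put $e_k=V_k(0)^{1/2}$, a nonincreasing sequence. For a closed convex set $K$ in finite dimensions, compactness of the unit sphere shows that
$$n_k\in N_K(a_k),\ a_k\to a\quad\Longrightarrow\quad\operatorname{dist}(n_k,N_K(a))=o(\|n_k\|).\tag{3.13}$$
In this situation, it follows that $\langle n_k,a_k-a\rangle\le o(\|n_k\|\|a_k-a\|)$. We claim that
$$\langle g_k,b_k\rangle\le o(e_k)\|g_k\|.\tag{3.14}$$
In case (a), take $K=D$. In case (b), write $g_k=\gamma_kA^*h_k$ with $h_k=(I-P_Q)Ax_k$ and $\gamma_k>0$. Taking $K=Q$ gives
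$$\langle g_k,b_k\rangle=\gamma_k\langle h_k,P_QAx_k\rangle\le o(e_k)\gamma_k\|h_k\|.$$
Choose $r'>0$ with $B(Az,r')\subseteq Q$. Then $r'\gamma_k\|h_k\|\le\langle g_k,x_k-z\rangle=O(\|g_k\|)$, which proves (3.14).

Let $\hat\omega_k$ be the projection of $\omega_k$ onto the cone $N_C(0)$, and put $t_k=\sqrt{\lambda_k}\|\hat\omega_k\|\le e_k$. By (3.13), $\omega_k-\hat\omega_k=o(\|\omega_k\|)$. From $\langle\hat\omega_k,c_{k+1}\rangle\le0$ and Moreau's decomposition,
$$\langle\hat\omega_k,u_k\rangle\le\|\hat\omega_k\|\|\hat\omega_{k+1}\|-(1-\lambda_k)\|\hat\omega_k\|^2.$$
Multiply by $2\lambda_k$. Using $\sqrt{\lambda_k/\lambda_{k+1}}=1+\eta_k\sqrt{\lambda_k}$ and $\sqrt{\lambda_k}\,t_k\le\|p_k\|$, we get
$$2\langle p_k,u_k\rangle\le t_{k+1}^2-t_k^2+2\|p_k\|^2+o(e_k)\|p_k\|.\tag{3.15}$$

*Step 3: an upper bound on the loss of energy.* Put $E_k=\|u_{k-1}\|^2+t_k^2$. By (3.4),
$$\|u_{k-1}\|^2-\|u_k\|^2=2\langle p_k,u_k+g_k\rangle+\|p_k\|^2+\frac{2-\rho}\rho\|g_k\|^2+2\langle g_k,b_k\rangle.$$
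With (3.14) and (3.15), this gives
$$\begin{aligned}E_k-E_{k+1}&\le3\|p_k\|^2+2\|p_k\|\|g_k\|+\frac{2-\rho}\rho\|g_k\|^2+o(e_k)(\|p_k\|+\|g_k\|)\\&\le(\theta+o(1))\,e_k\,(\|p_k\|+\|g_k\|),\end{aligned}$$
where $\theta=3\sqrt\lambda$ in case (a) and $\theta=3\sqrt\lambda+2-\rho$ in case (b). The last line uses $\|p_k\|\le\sqrt{\lambda_k}\,e_k$, together with (3.3) in case (a) and $\|g_k\|\le\rho e_k$ in case (b).

Since $\sum\sqrt{\lambda_k}\,t_k<\infty$ and $\sum\sqrt{\lambda_k}=\infty$, we have $\liminf E_k=0$. Summing from $k$ on and applying Lemma 3.2(iii),
$$E_k\le(\theta+o(1))\,e_k\ell_{k-1}\le(\kappa\theta/s+o(1))\,e_k\sqrt{E_k}.$$
On the other hand, $u_{k-1}=x_k+p_k$, so the triangle inequality gives $\sqrt{E_k}\ge(1-\sqrt\lambda-o(1))e_k$.

If the algorithm does not terminate, then all $e_k>0$, and so $s(1-\sqrt\lambda)\le\kappa\theta$. Hence $s\le\kappa\theta+\sqrt\lambda$, contrary to the hypothesis. □

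## 4. Examples

In both examples, $H_1=H_2=\mathbb R^2$, $A=I$, $U=P_C$ and $T=P_Q$. All iterates are computed exactly.

**Example 4.1** (Theorem 3.1 is sharp for all $\lambda$ and $\rho$). Let $\lambda_k\equiv\lambda\in(0,1)$, $\rho\in[1,2]$ and $0<\nu\le\nu_*(\lambda,\rho)$. Take unit vectors $n_1,n_2$ with $\langle n_1,n_2\rangle=-\sqrt{1-\nu^2}$, and let
$$C=\{x:\langle n_1,x\rangle\le0\},\qquad Q=\{x:\langle n_2,x\rangle\le0\}.$$
Then $\Gamma$ has interior points and $\nu(0)=\nu$.

By continuity, $\varphi(q)\psi(q)=1-\nu^2$ for some $q\in(0,1)$. Put $W=\sqrt{\psi(q)}\,n_1$ and $G=\sqrt{\varphi(q)}\,n_2$. Then $\varphi(q)W+G\perp n_1$ and $W+\psi(q)G\perp n_2$. Define
$$x_k=q^kW+q^{k-1}G,\qquad u_k=q^k(W+G),\qquad\omega_k=\lambda^{-1}(1-q)q^{k-1}W.$$
These vectors satisfy $x_{k+1}=u_k-\lambda\omega_{k+1}$ and
$$x_k=q^k\big(W+\psi(q)G\big)+\frac{x_k-u_k}{\rho},\qquad u_k+\mu\omega_k=q^k\big(\varphi(q)W+G\big)+\omega_{k+1}.$$
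Each right side is a boundary point plus an outward normal, of $Q$ and of $C$ respectively. So this is a run of Algorithm 3.1. It converges to $0$, and $x_k\notin Q$ for every $k$.

**Example 4.2.** Let $\rho=1$, $0<\nu<1$, $n=(\nu,\sqrt{1-\nu^2})$, and
$$C=\{x:\langle n,x\rangle\le0\},\qquad Q=\mathbb R\times\{0\},\qquad x_1=(1,0),\qquad\omega_1=0.$$
Taking $z=(-t,0)$ and $r=\nu t$ with $t$ large shows that every $s\in(0,\nu)$ is a Slater ratio. Write $u_k=(\xi_k,0)$ and $\omega_k=w_kn$. Then
$$w_{k+1}=\max\{0,\ \nu\xi_k+\mu_{k+1}w_k\},\qquad\xi_{k+1}=\xi_k-\lambda_{k+1}\nu w_{k+1}.$$

(i) Let $\lambda_k\equiv\lambda\in(0,1]$. Then $w_1=0$, $w_2=\nu$, and, as long as the terms stay positive,
$$w_{k+1}=\tau w_k-\mu w_{k-1},\qquad\tau=2-\lambda(1+\nu^2)>0.$$
If $\lambda\ge4\nu^2/(1+\nu^2)^2$, the characteristic roots are real, nonnegative and not both zero. So $w_k>0$ for all $k\ge2$. Taking $\nu$ close to $s$ shows that the constant in Corollary 3.1 and Theorem 3.2 cannot be increased for any $s<1$.

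(ii) For smaller $\lambda$, the roots are $\sqrt\mu\,e^{\pm i\vartheta}$, with $0<\vartheta<\pi/2$ and $\sin\vartheta\le\nu\sqrt{\lambda/\mu}$. Then $w_k>0$ for $2\le k<1+\pi/\vartheta$. Letting $\nu\downarrow s<1$ gives
$$K(s,\lambda)\ge\frac2s\sqrt{\frac\mu\lambda}>\frac1{s^2}-1.$$

(iii) Let $\nu=1/2$ and $\lambda_k\le k^{-2}$. We show by induction that $\xi_k>0$ and $w_k\le k\xi_k$. If this holds at $k$, then $0<w_{k+1}\le(k+\frac12)\xi_k$ and
$$\xi_{k+1}\ge\Big(1-\frac{2k+1}{4(k+1)^2}\Big)\xi_k\ge\frac{2k+1}{2k+2}\,\xi_k,$$
so it holds at $k+1$. Hence the run does not terminate. Together with (i) and Theorem 3.3, this shows that $\lambda_k=k^{-\alpha}$, $\alpha\ge0$, gives termination for all finite-dimensional SFPs in case (a) if and only if $0<\alpha<2$.

## 5. The Conclusion

Under a Slater condition, the dual variable gives the self-adaptive algorithm a finite termination property that the CQ algorithm lacks. For tight operators, the averaging lemma reduces any non-terminating run to a geometric one of the kind that occurs between two half-planes. This is why the threshold in Hilbert space equals the threshold in the plane. Our upper bound $K(s,\lambda)$ is not explicit, and we have not treated runs in which inertia is used at infinitely many steps.
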